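# The Floor of the Pessimism Penalty in Offline KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic estimators for offline KL-regularized reinforcement learning subtract a penalty with two parts: a variance term, and a floor inversely proportional to the sample count. The variance term is usually credited with the optimal rate, and the floor is treated as a lower-order correction. We ask which part is needed, and find that it is the floor. Consider a discounted Markov decision process with effective horizon $H$ and temperature $\beta$, and independent samples that cover the regularized optimum. With no penalty, the worst-case loss exceeds the minimax rate by the factor
$$1+(H^3/\beta^2)\,e^{H/\beta}.$$
We prove upper and lower bounds that match up to logarithmic factors for $\beta\ge\log^2H$. The plug-in estimator therefore becomes minimax optimal at $\beta\asymp H^{3/2}$, far above the range $H$ of the values. No variance term, however large, escapes the lower bound without a floor. In contrast, a floor alone attains the minimax rate at every temperature and leaves the first-order asymptotic loss of the plug-in unchanged. The failure at high temperature has no one-step analogue: small errors combine into a drift that confines the learned policy to the states where it is wrong.

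## 1 Introduction

In offline KL-regularized reinforcement learning (RL), a learner uses a fixed dataset to maximize reward minus $\beta$ times the divergence from a reference policy $\pi_{\rm ref}$. Suppose there are $K$ state-action pairs and $n$ independent samples, which cover the regularized optimum $\pi^*$ with concentrability $C$. Liu (2026b) shows that for $\beta\ge1.4H$ the minimax loss is, up to logarithms,
$$\mathcal R_n=\frac{KCH^3}{\beta n}.$$
The estimator in that work subtracts $\max\{4\hat\sigma_z\sqrt{\iota/n_z},\,16H\iota/n_z\}$ at a pair $z$ with $n_z$ samples. Here $\hat\sigma_z$ is an empirical standard deviation and $\iota$ is a logarithm. The second entry is the *floor*. We ask what each of the two entries contributes.

There are reasons to expect that neither matters when $\beta\ge H$. At such temperatures every soft-max policy with values in $[0,H]$ is within a factor $e$ of $\pi_{\rm ref}$ at each state. In a bandit, covering $\pi^*$ then means covering all these policies. The one known failure of the unpenalized (plug-in) estimator in this model needs $\beta\lesssim H/\log n$, and the plug-in beats both penalized estimators in the simulations of Liu (2026b). That paper leaves open whether pessimism is needed at large temperatures.

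In this work, we determine the cost of dropping either part of the penalty (Table 1). Put
$$\Phi=1+\frac{H^3}{\beta^2}e^{H/\beta}.$$
The worst-case loss of the plug-in is $\Phi\,\mathcal R_n$ up to logarithms (Theorems 2 and 5). Thus it loses a full factor $H$ at $\beta=H$, and a power of $H$ at $\beta=H^p$ for every $1\le p<3/2$. The lower bound holds even when $\pi_{\rm ref}$ is optimal and the samples come from its occupancy. It applies to every penalty without a floor, and for $\beta\ge H$ also to floors that are too small by logarithmic factors (Theorem 6). Conversely, the floor by itself gives the minimax rate (Theorem 3).

**Table 1.** Worst-case loss divided by $\mathcal R_n$, up to logarithmic factors. The lower bounds are for large $H$, $K\ge H$, $C\ge4$ and $n\ge4KCHe^{H/\beta}$. The floor is $\lambda H/n_z$.

| Penalty | Temperature | Ratio |
|---|---|---|
| none | every $\beta$ | at most $\Phi$ (Theorem 2) |
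| none, or any variance term with no floor | $\beta\ge\log^2H$ | at least $\Phi$ (Theorem 5) |
| any variance term, $\lambda\le c/\log^2H$ | $\beta\ge H$ | at least $\Phi$ (Theorem 6) |
| floor only, $\lambda=\widetilde\Theta(1+H/\beta)$ | every $\beta$ | at most $1$ (Theorem 3) |
| variance term and floor | $\beta\ge1.4H$ | at most $1$ (Liu, 2026b) |

## 2 Related work

**KL-regularized learning with pessimism.** Ji et al. (2026) give the offline minimax rate for bandits. Liu (2026b) extends it to Markov decision processes (MDPs) when $\beta\ge1.4H$. At lower temperatures that work pays another factor $H$ or needs a burn-in. We use its model and its minimax lower bound. Our Lemmas 1 and 8 extend its path-space pessimism lemma and its energy bound from one-sided errors to errors of both signs.

**Learning without pessimism.** With a generative model and order $H\iota$ samples at every pair, the plug-in is minimax optimal, and it is also locally asymptotically minimax (Liu, 2026a). Under partial coverage the greedy rule can fail in unregularized bandits (Rashidinejad et al., 2021) and at low temperature (Liu, 2026b). Guarantees without pessimism typically carry exponential factors (Wu et al., 2025; Chen et al., 2026). For tabular finite-horizon models, Hao et al. (2026) need $\widetilde O(e^{H(H+1)/\beta}H^8SAC/(\beta\epsilon))$ transitions. In the discounted model we obtain the exponential $e^{H/\beta}$, and we show that both it and the polynomial in front of it are necessary.

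**Penalties that depend only on counts.** Li et al. (2024) use a floored Bernstein penalty for unregularized offline RL. A term of order $1/n_z$ is needed for an empirical Bernstein interval to be valid (see Maurer and Pontil, 2009), but this does not tell us whether it affects the rate. The closest precedent for Theorem 3 is the quasi-optimism of Lee and Oh (2025), who reach minimax online regret with a bonus proportional to $1/n_z$. We take from them the idea of letting the bonus leave an error proportional to the variance. Gabbianelli et al. (2024) use a related variance-free adjustment in offline contextual bandits.

## 3 Preliminaries

**Regularized MDPs.** The MDP has a finite set $\mathcal Z$ of $K$ pairs, kernel $P$, mean rewards $r\in[0,1]$ and initial law $\rho$. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The known policy $\pi_{\rm ref}$ has full support. We write $B=H/\beta$. For $Q\in[0,H]^{\mathcal Z}$ let
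$$V_Q(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\beta},\qquad \pi_Q=\pi_{\rm ref}\,e^{(Q-V_Q)/\beta}.$$
Every action distribution $p$ at $s$ satisfies the Gibbs identity
$$pQ=V_Q(s)+\beta\,\mathrm{KL}(p\|\pi_{\rm ref})-\beta\,\mathrm{KL}(p\|\pi_Q).\tag{1}$$
The value $V^\pi$ is the expected discounted sum of $r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. It is maximized by $\pi^*=\pi_{Q^*}$, where $Q^*=r+\gamma PV^*$ and $V^*=V_{Q^*}$. The loss of $\pi$ is $\mathrm{SubOpt}(\pi)=V^*(\rho)-V^\pi(\rho)$.

**Killed chains.** Run $\pi$ from $\rho$ and stop after each action with probability $1/H$. Let $\mathbb P^\pi$ be the law of the resulting sequence of pairs $z_0,\dots,z_T$. A subscript $s$ means that the chain starts at $s$. Sums over $t$ are restricted to $t\le T$, and all functions are zero at time $T+1$. We write $\mathbb P^*,\mathbb E^*$ for $\pi^*$, and define its occupancy by $\mathbb E^*\sum_tf(z_t)=H\sum_zd^*(z)f(z)$. For every policy, including history-dependent ones,
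$$\mathrm{SubOpt}(\pi)=\beta\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^*)\tag{2}$$
(Liu, 2026b, Lemma 1).

**Data and coverage.** We observe $n\ge2$ i.i.d. tuples $(z,R,s')$, where $z\sim\mu$, $s'\sim P(\cdot|z)$, and $R\in[0,1]$ has mean $r(z)$. Let
$$C^*=\max_z\frac{d^*(z)}{\mu(z)},\qquad C_\Sigma=\sum_z\frac{d^*(z)}{\mu(z)}\in[1,KC^*].$$
Our benchmark is Theorem 7 of Liu (2026b). For $\gamma\ge4/7$, $C\ge4$ and $\epsilon\le c\min\{H,H^2/\beta\}$, expected loss $\epsilon$ on all instances with $C^*\le C$ requires $\Omega(KCH^3/(\epsilon\max\{\epsilon,\beta\}))$ samples.

**Estimators.** Let $n_z,\hat r,\hat P$ be the counts and the empirical model. A *penalized estimator* returns $\hat\pi=\pi_{\hat Q}$, where $\hat Q\in[0,H]^{\mathcal Z}$ and $\hat V=V_{\hat Q}$ satisfy
$$\hat Q(z)=\max\{0,\ \hat r(z)+\gamma\hat P\hat V(z)-b_z\}\quad(n_z\ge1),\qquad \hat Q(z)=0\quad(n_z=0).\tag{3}$$
The penalties $b_z\ge0$ may depend on the whole dataset and on $\hat Q$.

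The estimator has *floor at most $\lambda$* if $b_z\le\lambda H/n_z$ at every pair whose samples are all identical. Nothing is assumed at the other pairs. Any multiple of $\hat\sigma_z$ has floor $0$. So does the disagreement among bootstrap resamples of a pair's data, and so does a robust backup over reweightings of those data.

We write $\pi_\lambda$ for the estimator with $b_z=\lambda H/n_z$ at every seen pair. In this case (3) is the fixed-point equation of a $\gamma$-contraction. The plug-in is $\pi_0$.

Throughout, $c$ and the constants in $\lesssim$ are positive and absolute. For $\delta\in(0,1)$ we put
$$\iota=\log(4Kn/\delta),\qquad \mathcal U_n=\frac{H^3C_\Sigma\,\iota\log n}{\beta n}.$$

## 4 Upper bounds

**Errors of both signs.** Fix the data, and write $\hat{\mathbb P},\hat{\mathbb E}$ for the killed chain of $\hat\pi$ in the true MDP. The residual $\xi=\hat Q-r-\gamma P\hat V$ is nonpositive under full pessimism. For our estimators it can take either sign.

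Let $\tau\in\{0,\dots,T\}\cup\{\infty\}$ be a stopping time of $(z_t)$. The *stopped path* is $(z_t)_{t\le\min\{\tau,T\}}$. Let $J_\tau$ be the sum of the two KL divergences between its laws under $\hat\pi$ and $\pi^*$. Put $\psi(x)=e^x-1-x$.

**Lemma 1 (two-sided path bound).** *Let $X=\sum_{t<\tau}\xi(z_t)+(\hat Q-Q^*)(z_\tau)\mathbf 1\{\tau<\infty\}$. Then $\beta J_\tau=\hat{\mathbb E}X-\mathbb E^*X$. If $X=X_1+X_2$ for integrable functions $X_1,X_2$ of the stopped path, then for every $\theta>1$,*
$$(\theta-1)J_\tau\le\mathbb E^*\psi(\theta X_1/\beta)+\hat{\mathbb E}\psi(-\theta X_2/\beta).$$

We will charge the typical part of the error to $\pi^*$, which the data cover. We charge its tail to $\hat\pi$, under which the equation for $\hat Q$ gives exponential moments.

**Rates.** Neither of the following theorems needs a burn-in.

**Theorem 2 (no penalty).** *For every $\beta>0$, with probability at least $1-2\delta$,*
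$$\mathrm{SubOpt}(\pi_0)\lesssim\Big(1+\frac{H^3}{\beta^2}e^{H/\beta}\Big)\,\mathcal U_n .$$

**Theorem 3 (floor only).** *For every $\beta>0$, each of the following holds with probability at least $1-2\delta$.*

*(a) If $\lambda=\iota(16+800B\log n)$, then $\mathrm{SubOpt}(\pi_\lambda)\lesssim\mathcal U_n$.*

*(b) If $\lambda\ge16\iota$, then $\mathrm{SubOpt}(\pi_\lambda)\le12H\iota/\lambda+24\lambda H^2C_\Sigma/n$.*

Given $\epsilon\le H$, use (a) when $\epsilon\le\beta$, and use (b) with $\lambda=24\iota H/\epsilon$ otherwise. Then $\widetilde O(KC^*H^3/(\epsilon\max\{\epsilon,\beta\}))$ samples suffice, which matches the benchmark in both regimes.

A penalized estimator loses at most $H+H^2\le2H^2$ from any state, because $\beta\log(\hat\pi/\pi_{\rm ref})\le H$. A polynomially small $\delta$ therefore turns both theorems into bounds on the expected loss.

The floor is of smaller order than the sampling noise, so it is asymptotically free.

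**Proposition 4.** *Fix an instance with $\mu>0$, and let $\lambda_n=o(\sqrt n)$. Then $n\,[\mathrm{SubOpt}(\pi_{\lambda_n})-\mathrm{SubOpt}(\pi_0)]\to0$ in probability.*

**Proof ideas.** With the floor of Theorem 3(a), the positive residuals along a typical path sum to less than $\beta$. The function $\psi$ is then at most quadratic, and Lemma 1 applies to the whole path. For the plug-in this is true only until the path meets poorly sampled pairs, so we stop there. The terminal term of $X$ is at most $H$, which produces $e^B$. After that time the policy can pay a divergence of order $B^2$ per step for $H$ steps, which produces $HB^2$. Appendices A and B contain the proofs.

## 5 Lower bounds for small floors

In this section $H$ exceeds an absolute constant and $K\ge H$.

**Theorem 5 (no floor).** *Let $\log^2H\le\beta\le H^{3/2}/\log^3H$, $C\ge1$ and $n\ge4KCHe^{B}$. There is an instance with $K$ pairs and $C^*\le C$ on which every penalized estimator with floor $0$ satisfies*
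$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ \ge\ \frac{c\,\Phi\,\mathcal R_n}{(1+B)^6\log^5H}.$$
*On this instance $\pi^*=\pi_{\rm ref}$. If $C=1$, then $\mu$ is the occupancy of $\pi_{\rm ref}$.*

In this range $B\le\log\Phi$, so the denominator is logarithmic. Above this range $\Phi\lesssim\log^6H$, and the minimax lower bound already matches Theorem 2.

**Theorem 6 (small floor).** *Let $H\le\beta\le H^{3/2}/\log^3H$, $C\ge2$ and $n\ge4KCH$. There is an instance with $K$ pairs, $C^*\le C$ and all rewards equal to $1$, on which every penalized estimator with floor at most $10^{-7}/\log^2H$ satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ \ge\ \frac{c\,\Phi\,\mathcal R_n}{\log^8H}.$$

The required floor thus does not fade as the temperature rises. Up to logarithms it is $H/n_z$ throughout $H\le\beta\ll H^{3/2}$, and beyond that range no floor is needed. On the instance of Theorem 6 we always have $\hat Q\le Q^*\equiv H$. Underestimating every value is therefore not enough.

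**Construction and proof idea.** Take $B\le1$ and ignore logarithms. A *trap* is a line of $1/B$ sites with an exit at one end. The optimum performs a symmetric walk on it and leaves within $1/B^2$ steps. Each pair has about one sample.

Outward moves pass through an unseen pair and look worthless. A constant fraction of the inward moves lead to a rewarding loop whose exit was not observed, and look worth $H$. All samples at such a loop agree, so its variance term is zero.

The learned policy acquires an inward drift of order $B$. With probability of order $B$ it reaches the far end and stays in the trap for the whole horizon, paying $\beta B^2$ per step. There are $KB$ traps, each entered with probability $CH/n$. The total loss is of order
$$KB\cdot\frac{CH}n\cdot B\cdot H\beta B^2=HB^2\,\mathcal R_n .$$
The threshold $\beta=H^{3/2}$ is where the exit time $1/B^2$ reaches the horizon. A gate in front of each trap supplies the factor $e^B$. For Theorem 6 we replace the loop by a ladder, whose empirical value survives a small floor. Appendix C gives the details.

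## 6 What the floor prevents

At high temperature the plug-in is accurate along the paths of the optimum. Its excess loss comes from how long it remains on rare paths of its own.

**Proposition 7.** *With probability at least $1-2\delta$, the following hold.*

*(a) If $\beta\ge8H$, then $\beta\,\mathrm{KL}(\mathbb P^*\|\mathbb P^{\pi_0})\lesssim\mathcal U_n$.*

*(b) Let $\beta\ge H$. Let $\tau$ be the first time $t$ at which $\sum_{j\le t}\min\{1,\iota/n_{z_j}\}$ exceeds $1/(1+200B^2\log n)$. The policy that follows $\pi_0$ through time $\tau$ and $\pi_{\rm ref}$ afterwards has loss $\lesssim\mathcal U_n$.*

So for $\beta\ge H$, one running sum can replace the penalty. The floor obtains the same rate with a stationary policy.

## 7 Discussion

### 7.1 Limitations

Our results concern independent transitions. A recorded trajectory that enters a loop usually records its exit too, so our constructions do not carry over to trajectory data. We do not know the worst-case rate of the plug-in in that model.

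The hard instances depend on $n$ and use the value $0$ at unseen pairs, as in Liu (2026b). They need very large $H$ with our constants. We have not matched Theorem 2 for $\beta<\log^2H$, and we have not shown that the factor $1+B$ in the floor of Theorem 3(a) is necessary.

### 7.2 Conclusion

Of the two parts of the Bernstein penalty, the floor is the one that secures the minimax rate. KL regularization makes it unnecessary only at $\beta\asymp H^{3/2}$. Below that temperature, a policy close to the reference at every state can still turn a region that the reference leaves quickly into one that it does not leave within the horizon.

## References

- A. Agarwal, S. Kakade, L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- M. G. Azar, R. Munos, H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
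- A. Barbour, P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- C. Chen, Y. Zhang, X. Liu, Z. Xie, S. D. Liu, N. Jiang (2026). Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025.
- G. Gabbianelli, G. Neu, M. Papini (2024). Importance-weighted offline learning done right. *ALT*.
- Y. Hao, G. Jiang, S. Qiu (2026). Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
- J. Jacod, A. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu (2026). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- H. Lee, M. Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*. arXiv:2503.00810.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics* 52.
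- A. Liu (2026a). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- A. Liu (2026b). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- F. Solomon (1975). Random walks in a random environment. *Annals of Probability* 3.
- D. Wu, C. Shi, J. Yang, C. Shen (2025). Greedy sampling is provably efficient for RLHF.

## A Path inequalities and the noise event

The Donsker–Varadhan inequality and $\log x\le x-1$ give, for any two laws $\mathsf P,\mathsf Q$,
$$\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\mathbb E_{\mathsf Q}\psi(f).\tag{4}$$
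The ratio $\psi(x)/x^2$ is increasing, and $\psi(x)\le x^2e^{|x|}$. For $x\le1$ we have $\psi(x)\le\min\{x^2,|x|\}$.

We also use Khasminskii's lemma. Let $U$ be a sum of nonnegative adapted terms. Suppose that at every time the conditional expectation of the remaining sum, including the current term, is at most $A$. Then $\mathbb EU^j\le j!A^j$, and hence $\mathbb Ee^{U/(2A)}\le2$.

*Proof of Lemma 1.* Put $u=\hat Q-Q^*$ and $W=\hat V-V^*$. Then $\beta\log(\hat\pi/\pi^*)=u-W$ and $u=\xi+\gamma PW$. So $\beta$ times the log-likelihood ratio of the stopped path equals
$$X-W(s_0)+\sum_{t<\tau}\big[\gamma PW(z_t)-W(s_{t+1})\big].$$
The terms of the last sum are bounded and have conditional mean zero under every policy, and $\mathbb ET<\infty$. Subtracting the expectations under $\hat\pi$ and $\pi^*$ gives the identity.

Now apply (4) to $\theta X_1/\beta$, with $\mathsf P$ the stopped law of $\hat\pi$ and $\mathsf Q$ that of $\pi^*$. Apply it also to $-\theta X_2/\beta$, with the two laws exchanged. The left sides add up to $\theta J_\tau$, and the divergences add up to $J_\tau$. ∎

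Let $\sigma^2(z)$ be the variance of $R+\gamma\hat V(s')$ for a fresh transition from $z$, with $\hat V$ held fixed. The next lemma is a form of the total-variance argument (Azar et al., 2013; Liu, 2026b).

**Lemma 8 (energy).** *For any $\hat Q\in[0,H]^{\mathcal Z}$,*
$$\sigma^2\le2H+\gamma P(\hat V^2)-\hat Q^2+2H\xi_+ .\tag{5}$$
*Moreover, for every stationary policy $\pi$ and state $s$,*
$$\mathbb E^\pi_s\sum_t\big[\mathrm{Var}_\pi\hat Q(s_t,\cdot)+\sigma^2(z_t)\big]\le2H^2+2H\,\mathbb E^\pi_s\sum_t\xi_+(z_t)+2H\beta\,\mathrm{KL}(\mathbb P^\pi_s\|\hat{\mathbb P}_s).\tag{6}$$

*Proof.* The second moment of $R+\gamma\hat V(s')$ is at most $1+2\gamma H+\gamma P(\hat V^2)$, and $1+2\gamma H\le2H$. Its mean is $\hat Q-\xi$, whose square is at least $\hat Q^2-2H\xi_+$. This gives (5).

By (1), at every state
$$(\pi\hat Q)^2\ge\hat V^2+2\hat V(\pi\hat Q-\hat V)\ge\hat V^2-2H\beta\,\mathrm{KL}(\pi\|\hat\pi).$$
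Average (5) over $\pi$, write $\pi(\hat Q^2)=\mathrm{Var}_\pi\hat Q+(\pi\hat Q)^2$, and sum along the chain. The terms in $\hat V^2$ telescope in expectation to $-\hat V(s)^2\le0$. ∎

Define
$$w(z)=\min\{1,\iota/n_z\},\qquad Y=\sum_tw(z_t),\qquad \bar Y=8H\iota C_\Sigma/n,$$
with $w=1$ at unseen pairs.

**Lemma 9 (noise).** *Let $\hat\pi=\pi_\lambda$ and $\alpha=\lambda/\iota\ge0$. With probability at least $1-2\delta$:*

1. *$|\xi|\le2\sigma\sqrt w+(3+\alpha)Hw$ at every pair;*
2. *if $\alpha\ge6$, then $\xi\le2\sigma^2/(\alpha H)$ at every pair;*
3. *$\mathbb E^*Y\le\bar Y$.*

*Proof.* We use the leave-one-out method (Agarwal et al., 2020; Liu, 2026b). Condition on the counts and fix a seen pair $z$. Let $Q^{(q)}$ solve (3) with the equation at $z$ replaced by $Q(z)=q$. It does not depend on the samples at $z$. By contraction it is $1$-Lipschitz in $q$ in the sup norm, and $\hat Q=Q^{(\hat Q(z))}$.

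Apply Bernstein's inequality to $R+\gamma V_{Q^{(q)}}(s')$ for every $z$ and every $q\in\{0,H/n,\dots,H\}$. Outside an event of probability $2K(n+1)e^{-\iota}\le\delta$, each empirical mean deviates by at most $\sqrt{2\iota/n_z}$ standard deviations plus $H\iota/(3n_z)$. Moving from the nearest grid point to $\hat Q(z)$ changes the deviation by at most $H/n$, and the standard deviation by at most $H/(2n)$. Hence $e_z=\hat r(z)-r(z)+\gamma(\hat P-P)\hat V(z)$ satisfies
$$|e_z|\le2\sigma\sqrt{\iota/n_z}+3H\iota/n_z .$$

At a seen pair, (3) gives $e_z-b_z\le\xi\le\max\{0,e_z-b_z\}$. At an unseen pair $\xi\le0$, and everywhere $|\xi|\le H$. Claim 1 follows, using the last bound where $w=1$. Claim 2 follows from $2\sigma\sqrt x-\alpha Hx/2\le2\sigma^2/(\alpha H)$.

By Chernoff's inequality, outside another event of probability $\delta$, we have $n_z\ge n\mu(z)/2$ whenever $n\mu(z)\ge8\iota$. Then $w\le8\iota/(n\mu)$ at every pair, which gives claim 3. ∎

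The last lemma of this appendix reverses a path divergence. It uses a discrete Hellinger process (Jacod and Shiryaev, 2003).

**Lemma 10 (reversal).** *If stationary policies $\pi,\pi'$ satisfy $|\log(\pi'/\pi)|\le\kappa\le1$, then*
$$\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi'})\le110\,(1+H\kappa^2)\,\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P^\pi).$$

*Proof.* At each state let $x=\log(\pi'/\pi)$ and $h=-\log\pi(e^{x/2})\ge0$. Since $\pi(e^x)=1$,
$$\mathrm{KL}(\pi\|\pi')=\pi(\psi(x))\le\pi(x^2),\qquad h\ge\tfrac12\pi\big((e^{x/2}-1)^2\big)\ge\pi(x^2)/22 .$$
Jensen's inequality gives $h\le\mathrm{KL}(\pi\|\pi')/2\le\kappa^2$. Put $\Gamma=\sum_th(s_t)$, and take all expectations under $\mathbb P^\pi$. The left side of the claim is at most $22\,\mathbb E\Gamma$.

From the first time that the partial sum of $\Gamma$ exceeds $1$, the expected remaining sum, including that term, is at most $H\kappa^2$. Therefore
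$$\mathbb E\Gamma\le(1+H\kappa^2)\,\mathbb E\min\{\Gamma,1\}.$$

Let $\Lambda=(d\mathbb P^{\pi'}/d\mathbb P^\pi)^{1/2}$ and $\mathsf h=1-\mathbb E\Lambda$. The variable $\Lambda e^\Gamma$ is the likelihood ratio of the policy proportional to $\sqrt{\pi\pi'}$, so it has mean $1$. Thus $\mathbb E[\Lambda\Gamma]\le\mathbb E[\Lambda(e^\Gamma-1)]=\mathsf h$. Also $\mathbb E(1-\Lambda)^2=2\mathsf h\le\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P^\pi)$. Splitting on whether $\Lambda\ge1/2$ gives $\min\{\Gamma,1\}\le2\Lambda\Gamma+4(1-\Lambda)^2$. Hence $\mathbb E\min\{\Gamma,1\}\le10\mathsf h$, and the claim follows. ∎

## B Proofs for Sections 4 and 6

We work on the event of Lemma 9 and put $\ell=200\log n\ge100$. Note that $1/n\le\bar Y$ and $\beta B^2\ell\bar Y=1600\,\mathcal U_n$.

### B.1 Proof of Theorem 2

Here $\alpha=0$, so Lemma 9 gives
$$2H\xi_+\le4H\sigma\sqrt w+6H^2w\le\sigma^2/2+14H^2w.\tag{7}$$

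*Stopping.* Let $y=1/(1+B^2\ell)$. Let $\tau$ be the first $t\le T$ with $\sum_{j\le t}w(z_j)>y$, and let $\tau=\infty$ if there is none. Put
$$U=H^{-2}\sum_{t<\tau}\sigma^2(z_t),\qquad S=\sum_{t<\tau}\xi(z_t),\qquad Y'=\sum_{t<\tau}w(z_t)\le\min\{y,Y\}.$$
By (1), $\hat V^2\le\hat\pi(\hat Q^2)$. Together with (5) and (7), this yields
$$\tfrac12\sigma^2(z_t)\le2H+\hat{\mathbb E}[\hat Q(z_{t+1})^2\mid z_t]-\hat Q(z_t)^2+14H^2w(z_t).$$
Sum from any time up to $\tau-1$ and take conditional expectations. The right side contributes at most $2H^2+H^2+14H^2y\le17H^2$. So the expected remaining sum of $U$ is at most $34$, and $\hat{\mathbb E}e^{U/68}\le2$.

By the Cauchy–Schwarz inequality,
$$|S|\le2H\sqrt{UY'}+3HY'\le3H\sqrt{\max\{U,\ell\}\,Y'}.$$

*The stopped divergence.* Apply Lemma 1 with $X_2=S\,\mathbf 1\{U>\ell\}$ and $\theta=1+1/(1+B)$. Since $B^2\ell y\le1$ and $\mathbf 1\{\tau<\infty\}\le Y/y$,
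$$|X_1|/\beta\le B+3,\qquad X_1^2/\beta^2\le20B^2(1+B^2)\,\ell Y .$$
Hence $\theta X_1/\beta\le B+6$. For $x\le B+6$ we have $\psi(x)\le x^2e^{B+6}/(B+6)^2$, so
$$\mathbb E^*\psi(\theta X_1/\beta)\lesssim e^BB^2\ell\bar Y.$$
Next, $B\sqrt y\le\min\{B,1/10\}$ gives $\theta|X_2|/\beta\le\min\{6B,1\}\sqrt U$. Thus
$$\psi(-\theta X_2/\beta)\lesssim B^2Ue^{\sqrt U}\mathbf 1\{U>\ell\}\lesssim B^2e^{U/68-\ell/200}.$$
The expectation of the last expression under $\hat\pi$ is at most $2B^2/n$. We conclude that
$$J_\tau\lesssim(1+B)e^BB^2\ell\bar Y.\tag{8}$$
Markov's inequality gives $\mathbb P^*(\tau<\infty)\le(1+B^2)\ell\bar Y$. Applying (4) to the indicator of this event,
$$\hat{\mathbb P}(\tau<\infty)\le J_\tau+2\,\mathbb P^*(\tau<\infty)\lesssim(1+B^3e^B)\,\ell\bar Y.\tag{9}$$

*Case $B\ge1/8$.* The loss from any state is at most $2H^2$. By (2), the chain rule at $\tau$, and $\beta\le4H^2$,
$$\mathrm{SubOpt}(\pi_0)\le\beta J_\tau+2H^2\,\hat{\mathbb P}(\tau<\infty)\lesssim H^2B^3e^B\ell\bar Y=HB^2e^B\cdot\beta B^2\ell\bar Y .$$
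This is the claim.

*Case $B\le1/8$.* Let $k_s=\mathrm{KL}(\mathbb P^*_s\|\hat{\mathbb P}_s)$ and $u=\hat Q-Q^*$. At each state $|u-\pi^*u|\le2H\le\beta$, so
$$\mathrm{KL}(\pi^*\|\hat\pi)=\log\pi^*\big(e^{(u-\pi^*u)/\beta}\big)\le\frac{\mathrm{Var}_{\pi^*}u}{\beta^2}\le\frac{2\,\mathrm{Var}_{\pi^*}\hat Q+2\,\mathrm{Var}_{\pi^*}Q^*}{\beta^2}.$$
Use (6) with $\pi=\pi^*$ twice: once for $\hat Q$, together with (7), and once for $Q^*$, whose residual and divergence term vanish. We get
$$k_s\le8B^2+28B^2\,\mathbb E^*_sY+4Bk_s .$$
Since $4B\le1/2$, it follows that $k_s\le16B^2+56B^2\,\mathbb E_s^*Y$. The chain rule at $\tau$ and (8) give
$$\mathrm{KL}(\mathbb P^*\|\hat{\mathbb P})\le J_\tau+16B^2\,\mathbb P^*(\tau<\infty)+56B^2\bar Y\lesssim B^2\ell\bar Y.\tag{10}$$
Lemma 10 with $\kappa=2B$, followed by (2), completes the proof. ∎

### B.2 Proof of Theorem 3

In both parts $\alpha\ge16$, so Lemma 9 gives $2H\xi_+\le\sigma^2/2$. By (6), for every stationary $\pi$,
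$$\mathbb E^\pi_s\sum_t\sigma^2(z_t)\le4H^2+4H\beta\,\mathrm{KL}(\mathbb P_s^\pi\|\hat{\mathbb P}_s).\tag{11}$$
Taking $\pi=\hat\pi$ and using claim 2 of Lemma 9,
$$\hat{\mathbb E}_s\sum_t\xi_+(z_t)\le8H/\alpha\le H/2.\tag{12}$$
We use Lemma 1 with $\tau=\infty$. Then $X=\sum_t\xi(z_t)$ and $\beta J_\infty=\mathrm{SubOpt}(\hat\pi)+\beta\,\mathrm{KL}(\mathbb P^*\|\hat{\mathbb P})$.

*Part (b).* We have $-\xi\le2\sigma\sqrt w+2\alpha Hw\le\sigma^2/(\alpha H)+3\alpha Hw$. By (12), and (11) with $\pi=\pi^*$,
$$\beta J_\infty=\hat{\mathbb E}X-\mathbb E^*X\le\frac{12H}\alpha+\frac4\alpha\,\beta\,\mathrm{KL}(\mathbb P^*\|\hat{\mathbb P})+3\alpha H\bar Y.$$
The middle term is absorbed by the left side, which proves (b).

*Part (a).* Now $\alpha=16+4B\ell\ge200B$. By (1),
$$0\le\hat V(s)=\hat{\mathbb E}_s\sum_t\big[r+\xi-\beta\,\mathrm{KL}(\hat\pi\|\pi_{\rm ref})\big].$$
With (12), this gives $\hat{\mathbb E}_s\sum_t|\xi(z_t)|\le2H$. Put $U=\sum_t(\sigma^2/H^2+|\xi|/H)(z_t)$. Under $\hat\pi$ its expected remaining sum is at most $6$ from a state and at most $8$ from a pair. So $\hat{\mathbb E}e^{U/16}\le2$. On every path,
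$$X\le2HU/\alpha,\qquad|X|\le HU,\qquad|X|\le2H\sqrt{UY}+2\alpha HY.\tag{13}$$

Set $X_2=0$ on $\{U\le\ell\}$. On $\{U>\ell\}$, let $X_2$ be $X$ clipped to $[-\beta U/100,\beta U/100]$. Put $X_1=X-X_2$ and $x=2X_1/\beta$. We show that $\psi(x)\lesssim B^2\ell Y$ on every path.

- On $\{U\le\ell\}$ we have $x\le4B\ell/\alpha\le1$, so $\psi(x)\le\min\{x^2,|x|\}$. If $|X|\le4H\sqrt{UY}$, then $x^2\le64B^2\ell Y$. Otherwise (13) gives $|x|\le8\alpha BY$ and $|x|\le2B\ell$. In that case $\psi(x)\le8\alpha BY\min\{1,2B\ell\}\le288B^2\ell Y$.
- On $\{U>\ell\}$ we have $X\le\beta U/100$, so $x\le0$. If $B\le1/100$, then $x=0$. Otherwise $\alpha\lesssim B\ell$. Since $2H\sqrt{UY}\le\beta U/100+100H^2Y/\beta$, we get $\psi(x)\le|x|\le200B^2Y+4\alpha BY\lesssim B^2\ell Y$.

Finally, $2|X_2|/\beta\le\min\{2B,1/50\}\,U$, so
$$\psi(-2X_2/\beta)\le4B^2U^2e^{U/50}\mathbf 1\{U>\ell\}\lesssim B^2e^{U/16}/n .$$
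Lemma 1 with $\theta=2$ gives $J_\infty\lesssim B^2\ell\bar Y$, which proves (a). ∎

### B.3 Proofs of Propositions 4 and 7

*Proof of Proposition 4.* The function $F(Q)=\mathrm{SubOpt}(\pi_Q)$ is smooth on $\mathbb R^{\mathcal Z}$ and is minimized at $Q^*$. On $[0,H]^{\mathcal Z}$, therefore,
$$|F(Q)-F(Q')|=O\big(\|Q-Q'\|\,(\|Q-Q^*\|+\|Q'-Q^*\|)\big).$$
All counts are of order $n$ with probability tending to $1$. By contraction, the plug-in values are within $O_P(n^{-1/2})$ of $Q^*$. The values of $\pi_{\lambda_n}$ are within $H\max_zb_z=o_P(n^{-1/2})$ of the plug-in values. So the two losses differ by $o_P(1/n)$. ∎

*Proof of Proposition 7.* Part (a) is (10).

For (b), we first show that $\pi_{\rm ref}$ loses at most $2\beta B^2$ from any state. For $B\ge1/2$ this holds because its loss is at most $H$. For $B<1/2$, let $Z=\sum_tr(z_t)$, so that $\mathbb EZ^j\le j!H^j$. By (4), the loss is
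$$\mathbb E^*_sZ-\mathbb E^{\pi_{\rm ref}}_sZ-\beta\,\mathrm{KL}(\mathbb P_s^*\|\mathbb P_s^{\pi_{\rm ref}})\le\beta\,\mathbb E_s^{\pi_{\rm ref}}\psi(Z/\beta)\le\beta\sum_{j\ge2}B^j\le2\beta B^2.$$
The policy in (b) has the same stopped law as $\pi_0$. By the chain rule its loss is at most $\beta J_\tau+2\beta B^2\,\hat{\mathbb P}(\tau<\infty)$. Now use (8) and (9) with $B\le1$. ∎

## C Proofs for Section 5

Put
$$\eta=\min\{B,1\},\qquad L=\lceil200\log H\rceil,\qquad m=\lceil L/\eta\rceil\le2L/\eta .$$
Here $o(1)$ refers to $H\to\infty$, uniformly in the other parameters. The assumptions on $\beta$ imply
$$H\eta^2\ge\log^6H,\qquad L/\beta=o(\eta).\tag{14}$$
All rewards are deterministic. Unreachable absorbing states bring the number of pairs up to exactly $K$.

### C.1 The trap

A trap has sites $1,\dots,m$. Site $0$ is an absorbing state $G$, shared by all traps. Each site $i\ge1$ has two actions, each with reference probability $1/2$.

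- *Out* leads deterministically through a corridor of $L$ single-action states to site $i-1$.
- *In* starts a passage, specified below. The passage either ends at site $\min\{i+1,m\}$ or *leaks* to $G$.

Every reward in the trap and at $G$ is $1$. Hence $Q^*=H$ and $\pi^*=\pi_{\rm ref}$ there. Let $D\le3L^2$ be an integer that bounds the expected time under $\pi_{\rm ref}$ from any state of the trap to the next visit of a site.

The learned policy performs a random walk in a random environment. We use the usual products of odds for such walks (Solomon, 1975).

**Lemma 11 (trapping).** *Let $E_1,\dots,E_m$ be independent events, each of probability at least $0.03$. They determine an event of probability at least $0.9-8/H$ on which the following holds. Suppose $Q\in[0,H]^{\mathcal Z}$ satisfies:*

- *$Q(i,\mathrm{out})\le L$ for all $i$;*
- *$Q(i,\mathrm{in})\ge H/2$ whenever $E_i$ occurs;*
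- *under $\pi_Q$, each passage leaks with probability at most $1/(4H)$.*

*Then the loss of $\pi_Q$ from site $1$ is at least $c\beta H\eta^3/(DL^2)$.*

*Proof. The drift.* The odds $\pi_Q(\mathrm{out}|i)/\pi_Q(\mathrm{in}|i)$ are at most $\chi_i=\exp(L/\beta-\tfrac B2\mathbf 1_{E_i})$. Since $1-e^{-B/2}\ge0.39\eta$, (14) gives
$$\mathbb E\chi_i\le\exp(L/\beta-0.0117\eta)\le e^{-\eta/100}.$$
Let $\Pi_j=\prod_{i\le j}\chi_i$, with $\Pi_0=1$. Then $\mathbb E\sum_{j<m}\Pi_j\le101/\eta$ and $\mathbb E\Pi_{m-1}\le2/H^2$. By Markov's inequality, with probability at least $0.9-8/H$,
$$\sum_{j<m}\Pi_j\le A:=1010/\eta,\qquad\Pi_{m-1}\le\frac1{4H}.$$
We work on this event. Let $F$ be the event that the chain started at site $1$ is alive and outside $G$ at time $\lfloor H\rfloor$.

*The learned policy stays.* First consider the walk on the sites without leaks or killing. By the gambler's ruin formula, it reaches $m$ before $0$ with probability at least $1/A$. Each excursion from $m$ reaches $0$ with probability at most $\Pi_{m-1}$. So the walk avoids $0$ during its first $\lfloor H\rfloor$ moves with probability at least $3/(4A)$.

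Given these moves, none of them leaks with probability at least $3/4$. Independently, the chain survives $\lfloor H\rfloor$ steps with probability at least $\gamma^H\ge1/4$. Each move takes at least one step, so $p:=\mathbb P^{\pi_Q}_1(F)\ge1/(8A)$.

*The optimum leaves.* The symmetric walk reaches $0$ from any site in at most $m(m+1)$ expected moves, and leaks only shorten this. Under $\pi^*$, the expected time to reach $G$ from any state of the trap is thus at most $2Dm^2$. Put $x=H/(Dm^2)$. Markov's inequality on successive blocks of $4Dm^2$ steps gives $q:=\mathbb P^*_1(F)\le2^{-\lfloor x/4\rfloor}$.

*The loss.* By (14), $x\gtrsim\log^2H$, while $\log A\lesssim\log H$. By (2) and data processing, for large $H$ the loss is at least
$$\beta p\log\frac p{eq}\ \ge\ \frac{\beta x}{64A}\ \gtrsim\ \frac{\beta H\eta^3}{DL^2}.\qquad∎$$

**Poisson counts.** The laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ are within total variation $p$ (Barbour and Hall, 1984). So on a set of pairs of $\mu$-mass $o(1)$, we may treat the counts of the transitions $(z,s')$ as independent Poisson variables with means $n\mu(z)P(s'|z)$. This changes any probability by $o(1)$. We do this for one trap at a time.

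In both constructions the corridor pairs have $n\mu\le2$. All $m$ corridors of a trap then contain an unseen pair, except with probability $m(1-e^{-2})^L=o(1)$. In that case (3) gives $\hat Q(i,\mathrm{out})\le L$ for all $i$, whatever the penalties are.

### C.2 Proof of Theorem 5

*Construction.* The passage from site $i$ is one single-action state $x_i$. It returns to itself with probability $1/2$ and otherwise moves to site $\min\{i+1,m\}$. There are no leaks, and we can take $D=L+1$.

Let $k=2\lceil B\rceil$. Add two shared absorbing states, $O$ with reward $0$ and $M$ with reward $2/k$. In front of each trap put a gate $g$, with reward $0$ and the following actions.

- There are $k$ entry actions, each with reference probability $e^{-B}/(2k)$. Each moves to site $1$ with probability $1/k$, to $G$ with probability $1/k$, and otherwise to $O$.
- The action *skip* has the remaining reference probability and moves to $M$.

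All these actions have $Q^*=2\gamma H/k$, so $\pi^*=\pi_{\rm ref}$ everywhere. A gate and its trap use $k+1+m(L+3)=o(H)$ pairs. Since $K\ge H$, we can fit $N\gtrsim K\eta/(kL^2)$ copies.

Give each gate initial mass $\rho(g)=2kCHe^B/n$. Since $Nk\le K$, these masses total at most $1/2$. Put the rest on $G$, and let
$$\mu=d^*/C+(1-1/C)\,\delta_G .$$
Then $C^*\le C$ and $\mu(G)\ge1/2$.

*Expected counts.* Each entry action has $n\mu=1$. The killed chain of $\pi^*$ is at site $1$ of a given trap at time $1$ with probability $\gamma CH/n$. Hence a trap pair has $n\mu(z)=\gamma\sum_{t\ge0}\gamma^tp_t(z)$. Here $p_t(z)$ is the probability that the unkilled reference chain started at site $1$ is at $z$ at time $t$.

That chain visits each site $1,\dots,m$ twice in expectation. So $\sum_{t\ge0}p_t(z)$ equals $2$ at the states $x_i$ and $1$ at the other trap pairs. Its expected absorption time is at most $2mD$. From any starting point, it visits a given trap pair at most $2m+2$ times in expectation. By the Markov property,
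$$\sum_{t\ge0}(1-\gamma^t)p_t(z)\le\frac1H\sum_{t\ge0}t\,p_t(z)\le\frac{2mD(2m+2)}H=o(1).$$
Thus $1/2\le n\mu(z)\le2$ throughout the trap. The trap and its entry actions have $\mu$-mass at most $2K/n=o(1)$, so we may use Poisson counts.

*The data.* Let $E_i$ be the event that $(i,\mathrm{in})$ is seen, the self-loop at $x_i$ is seen, and the exit from $x_i$ is not seen. These events are independent. Each has probability at least
$$(1-e^{-1/2})(1-e^{-1/4})\,e^{-1}>0.03 .$$
On $E_i$ the samples at each of these two pairs are identical, so their penalties vanish. Then (3) gives $\hat Q(x_i)=\hat Q(i,\mathrm{in})=H$.

With probability $1-(1-\frac1{ek})^k>0.3$, some entry action has exactly one sample, and that sample moves to $G$. The state $G$ is seen with probability $1-o(1)$, and then $\hat V(G)=H$. On these two events that entry action has $\hat Q=\gamma H$, while $\hat Q(g,\mathrm{skip})\le2\gamma H/k$. Its odds against skip are therefore at least
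$$\frac{e^{-B}}{2k}\,e^{\gamma B(1-2/k)}\ge\frac{e^{-1/\beta-1}}{2k}\ge\frac{e^{-2}}{2k}.$$
So $\hat\pi$ is at site $1$ of this trap at time $1$ with probability $\gtrsim\rho(g)/k^2\gtrsim CHe^B/(kn)$.

*Conclusion.* For each copy, these two events, the corridor event and the event of Lemma 11 hold together with probability at least $0.3-0.1-o(1)\ge0.1$. By (2) and the chain rule, the contributions of the copies add. Hence
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\frac{K\eta}{kL^2}\cdot\frac{CHe^B}{kn}\cdot\frac{\beta H\eta^3}{L^3}=\frac{KC\beta H^2\eta^4e^B}{n\,k^2L^5}.$$
Since $HB^2\ge1$,
$$\Phi\,\mathcal R_n\le2KC\beta H^2B^4e^B/n.\tag{15}$$
The bounds $\eta\ge B/(1+B)$ and $k\le2(1+B)$ finish the proof. ∎

### C.3 Proof of Theorem 6

*Construction.* Here $\eta=B\le1$, and there are no gates. The action *in* at site $i$ leads to the first of $L$ rungs of a ladder. Each rung has two actions.

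- *Climb* has reference probability $1/(20L^2)$. It moves to the next rung, or from the last rung to $G$.
- *Wait* falls to site $\min\{i+1,m\}$ with probability $1/L^2$, and otherwise stays at the rung.

Under any $\pi_Q$ with $Q\in[0,H]^{\mathcal Z}$, climb has probability at most $e/(20L^2)\le1/(7L^2)$. So each rung is left by climbing with probability at most $1/7$, and a ladder leaks with probability at most $7^{-L}\le1/(4H)$. Under $\pi_{\rm ref}$ a ladder is left within $2L^2$ expected steps, so we can take $D=3L^2$.

A trap has $m(3L+2)=o(H)$ pairs, and we fit $N\gtrsim KB/L^2$ copies. Give site $1$ of each copy initial mass $CH/(2nL^2)$, and put the rest on $G$. Define the design by $n\mu=1$ at the out actions and corridor pairs, and $n\mu=L$ at the in actions and ladder pairs. These masses total at most $KL/n=o(1)$. Put the rest of $\mu$ on $G$.

From site $1$, the optimum visits any trap pair at most $2L^2$ times in expectation. Thus $nd^*\le C$ on the traps. Since $C\ge2$ and $\mu(G)\ge1/2$, we have $C^*\le C$.

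*The data.* Let $E_i$ be the event that $(i,\mathrm{in})$ and all pairs of its ladder have at least $L/2$ samples each, and that no fall is observed on this ladder. With Poisson counts, the number of observed falls has mean $L\cdot L\cdot L^{-2}=1$. The events $E_i$ are independent, and each has probability at least $e^{-1}-(2L+1)e^{-L/8}>0.3$.

Put $\lambda=10^{-7}/\log^2H\le1/(82L^2)$. With probability $1-o(1)$ we have $n_G\ge n/4\ge H^2$. Then (3) gives $H-\hat V(G)\le\lambda H^2/n_G\le\lambda$.

On $E_i$, the samples at each of the pairs named in $E_i$ are identical, so their penalties are at most $\bar b=2\lambda H/L$. Let $\Delta_j$ be the value of $H-\hat V$ at rung $j$, with $\Delta_{L+1}=H-\hat V(G)$. All rewards are $1$, and $\hat V\ge\pi_{\rm ref}\hat Q$ by Jensen's inequality. So (3) gives
$$\Delta_j\le\bar b+\Big(1-\frac1{20L^2}\Big)\Delta_j+\frac{\Delta_{j+1}}{20L^2}.$$
That is, $\Delta_j\le\Delta_{j+1}+20L^2\bar b$. Consequently,
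$$H-\hat Q(i,\mathrm{in})\le\lambda+(20L^3+1)\bar b\le41\lambda L^2H\le H/2 .$$

*Conclusion.* Lemma 11 applies to each trap with probability at least $0.9-o(1)$. Therefore
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\frac{KB}{L^2}\cdot\frac{CH}{nL^2}\cdot\frac{\beta HB^3}{L^4}=\frac{KC\beta H^2B^4}{nL^8}.$$
By (15) and $e^B\le e$, this is at least $c\,\Phi\,\mathcal R_n/\log^8H$. ∎
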